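# On the number of Lagrange multipliers for super efficiency under conic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded set-valued optimisation problems with $p$ objectives and a constraint cone $D\subset\mathbb R^m$ are studied under Slater's condition and near cone-subconvexlikeness. We count the unconstrained programs with positive operator multipliers that are needed to account for all super efficient values to within $\varepsilon$. For $p>2m$ and every closed convex pointed solid cone $D$, the worst-case number is determined up to logarithmic factors. It depends on the shape of $D$, and its exponent is computed for second-order and semidefinite cones. The second-order cone is the worst cone of its dimension, with exponent $m(p-1)/(p+2)$ when $m\geqslant4$. In the same range of $p$, multipliers of rank one lose a power of $\varepsilon$ for every such cone with $m\geqslant2$.

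## 1. Introduction

A Lagrange multiplier theorem removes the constraints from a vector optimisation problem, but only for one solution at a time. Borwein and Zhuang [1, 2] introduced super efficiency and proved such a theorem for convex problems. Xu and Zhu [3] proved one for set-valued problems that are nearly subconvexlike in the sense of [4]. They attach to each super efficient value a positive operator $T$ of rank at most one, and with it the unconstrained program $\min F+TG$. We ask how many such programs are needed for the whole problem, and how much can be saved by a better choice of operators.

For scalar programs the benchmark is Dudley's theorem [5], by which $O(\varepsilon^{-(p-1)/2})$ half-spaces approximate a convex body in $\mathbb R^p$ to within $\varepsilon$. Ararat, Ulus and Umer [6] attain this rate in convex vector optimisation. Families of Lagrangian relaxations that keep the vector objective are studied for integer programs in [7, 8]. We know of no earlier estimate of the size of such a family that takes account of the shape of the constraint cone.

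Section 2 fixes the setting. In Section 3, for $p>2m$, we prove lower and upper bounds that agree up to logarithmic factors for every closed convex pointed solid cone $D\subset\mathbb R^m$. The lower bound is given by one convex problem for all small $\varepsilon$. In Section 4 the bounds are evaluated. For the following cones they take the form $\varepsilon^{-m(p-1)/(p-1+r)}$.

| Constraint cone | $r$ |
|---|---|
| orthant | $m$ |
| positive semidefinite $n\times n$ matrices, $m=n(n+1)/2$ | $m-\frac12\lfloor (n^2-n+1)/3\rfloor$ |
| second-order cone, $m\geqslant2$ | $\min\{3,\,m/2+1\}$ |

No cone gives a larger exponent than the second-order cone. Rank one multipliers do no better in the worst case than the value $r=1$.

Several tools are borrowed. The sets $I_k$ below are Macbeath regions [9]. The counterexample combines the idea of Whitney's function that is nonconstant on its critical set [10] with a martingale argument of the kind used by Shmerkin and Suomala [11]. Handling small caps by polarity and large caps directly is an idea of Arya, da Fonseca and Mount [12]. The extremal property of the second-order cone is proved with the characteristic function of a cone [13]. It is analogous to the fact that ellipsoids maximise the volume entropy of Hilbert geometries [14, 15].

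## 2. Basic concepts and related results

Let $Y=\mathbb R^p$, $Z=\mathbb R^m$ and $d=p-1$. The cones $C\subset Y$ and $D\subset Z$ are closed, convex and pointed, with nonempty interiors. In particular $C$ has a bounded base. The dual cones are $C^*$ and $D^*$, and $L^+(Z,Y)$ is the set of linear operators $T$ with $T(D)\subset C$. We fix $c_0\in\operatorname{int}C$.

The Euclidean unit ball of $\mathbb R^n$ is $B_n$, and $E^\circ$ is the polar of a set $E$. The number $\varepsilon>0$ is always sufficiently small, and $\ell=\log(1/\varepsilon)$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the cones, on $c_0$ and on the problem. They never depend on $\varepsilon$, on $\rho$ or on the points considered.

Let $X$ be a nonempty set, and let $F:X\to2^Y$ and $G:X\to2^Z$ have nonempty values. The problem is

$$\text{(P)}\qquad \min F(x)\quad\text{subject to}\quad x\in A=\{x\in X:G(x)\cap(-D)\ne\emptyset\}.$$

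Put $M=\bigcup_{x\in X}F(x)\times G(x)$ and $\psi_T(x)=F(x)+T(G(x))$.

**Definition 2.1.** (See [2].) A point $y$ of $E\subset Y$ is *super efficient*, written $y\in SE(E,C)$, if $\operatorname{cl}\operatorname{cone}(E-y)\cap(B_p-C)$ is bounded.

**Definition 2.2.** Problem (P) is *regular* if

(i) $M$ is bounded;

(ii) $G(\bar x)\cap(-\operatorname{int}D)\neq\emptyset$ for some $\bar x\in X$;

(iii) $\operatorname{cl}\operatorname{cone}(M-(y_0,0)+C\times D)$ is convex for every $y_0\in SE(F(A),C)$.

It is *convex* if (ii) holds, $X$ is a compact convex subset of a Euclidean space, $F$ is single-valued, continuous and $C$-convex, and $G$ is linear.

Condition (iii) is the near subconvexlikeness assumed in [3]. Convex problems are regular.

**Lemma 2.1.** (See [3, Theorem 3.1 and Lemma 2.2].)

(i) *If* (P) *is regular and $y_0\in SE(F(A),C)$, there are $s\in\operatorname{int}C^*$ and $k\in D^*$ such that $\inf\{s\cdot y+k\cdot z:(y,z)\in M\}=s\cdot y_0$.*

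(ii) *A point that minimises some $s\in\operatorname{int}C^*$ over a set $E$ belongs to $SE(E,C)$.*

In [3] the set $X$ is a linear topological space, but this structure is not used.

**Definition 2.3.** An operator $T\in L^+(Z,Y)$ is an *$\varepsilon$-multiplier* for $y_0$ if

$$y_0-\varepsilon c_0\in SE\big(\psi_T(X)\cup\{y_0-\varepsilon c_0\},C\big).$$

Let $N(\varepsilon)$ be the least size of a family containing an $\varepsilon$-multiplier for every $y_0\in SE(F(A),C)$. Define $N_1(\varepsilon)$ in the same way, using only operators of rank at most one.

Every positive $T$ gives a relaxation, since $F(A)\subset\psi_T(X)+C$. Thus $N(\varepsilon)$ counts the relaxations needed for one of them to be $\varepsilon$-tight at each super efficient value.

Choose coordinates $y=(v,t)\in\mathbb R^d\times\mathbb R$ in which $c_0=(0,1)$ and the convex body $\Delta=\{u:(u,1)\in C^*\}$ contains $B_d$. An operator has the form $Tz=(S^\top z,\,b\cdot z)$ with $b\in\mathbb R^m$ and $S:\mathbb R^d\to\mathbb R^m$ linear. We write $T=(b,S)$. Then

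$$(u,1)\cdot Tz=(b+Su)\cdot z,\qquad T\in L^+(Z,Y)\iff b+S\Delta\subset D^*. \tag{1}$$

**Definition 2.4.** Fix $k_0$ with $k_0+B_m\subset D^*$, and let $K_\varepsilon=(D^*\cap B_m)+\varepsilon k_0$. For $k\in\operatorname{int}D^*$ and $0<\rho\leqslant1$, put

$$I_k=\{k':k\pm k'\in D^*\},\qquad \omega_\rho(k)=\frac1{\operatorname{vol}(B_m+\rho^{-1}I_k)},$$

$$J(\rho,\varepsilon)=\int_{K_\varepsilon}\omega_\rho(k)\,dk,\qquad R(\varepsilon)=\min_{\varepsilon\leqslant\rho\leqslant1}\big(\rho^{-d}+\varepsilon^{-m}J(\rho,\varepsilon)\big).$$

The set $I_k$ is a symmetric convex body. It contains $k$, its diameter is $\lesssim|k|$, and its inradius is $\operatorname{dist}(k,\partial D^*)$. In particular $\varepsilon B_m\subset I_k$ for $k\in K_\varepsilon$. For $\theta>0$,

$$k'-\theta k\in D^*\ \Longrightarrow\ \theta I_k\subset I_{k'}. \tag{2}$$

Hence a change of $k_0$, or of the norm of $Z$, changes $J$ only by bounded factors. The function $J$ is continuous and increasing in $\rho$, and $\rho^m\lesssim J\leqslant1$. For $0<\theta\leqslant1$, (2) gives $J(\rho,\theta\varepsilon)\leqslant\theta^{-m}J(\rho,\varepsilon)$, so

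$$R(\theta\varepsilon)\leqslant\theta^{-2m}R(\varepsilon). \tag{3}$$

We use the following standard consequences of John's ellipsoid theorem. A convex body $U$ contains a simplex, and also an ellipsoid, of volume $\gtrsim\operatorname{vol}U$, and $\operatorname{vol}(U-U)\lesssim\operatorname{vol}U$. A symmetric convex body $I\subset\mathbb R^n$ satisfies $\operatorname{vol}I\cdot\operatorname{vol}I^\circ\gtrsim1$, and its John ellipsoid $\mathcal E$ satisfies $\mathcal E\subset I\subset\sqrt n\,\mathcal E$. If $\sigma_1\geqslant\dots\geqslant\sigma_m$ are the semi-axes of the John ellipsoid of $I_k$, then

$$\omega_\rho(k)\asymp\prod_{i=1}^m\min\{1,\rho/\sigma_i\},\qquad\sigma_1\asymp|k|,\qquad\sigma_m\asymp\operatorname{dist}(k,\partial D^*). \tag{4}$$

## 3. Necessary and sufficient numbers of multipliers

We first construct a convex problem with prescribed Kuhn-Tucker pairs.

**Lemma 3.1.** *Let $\emptyset\neq\Sigma\subset\frac12B_d\times D^*$ satisfy*

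$$|k-k'|\leqslant\tfrac12|u-u'|^2\quad\text{for all }(u,k),(u',k')\in\Sigma. \tag{5}$$

*There is a convex problem with the following property. Suppose that $(u,k)\in\Sigma$, $0<\gamma\leqslant1$, and $|u-u'|\geqslant\gamma$ for all other $(u',k')\in\Sigma$. Then $y_u=(-2u,|u|^2)$ belongs to $SE(F(A),C)$, and every $\eta$-multiplier $(b,S)$ for $y_u$ satisfies*

$$b+Su-k\in\eta\big(B_m+2\gamma^{-1}SB_d\big). \tag{6}$$

**Proof:** Let $X=B_d\times B_m$, $G(\xi,z)=z$ and $F(\xi,z)=(-2\xi,\varphi(\xi,z))$, where

$$\varphi(\xi,z)=\sup_{(u',k')\in\Sigma}\big(2u'\cdot\xi-|u'|^2-k'\cdot z\big).$$

Since $\Sigma$ is bounded, this is a convex problem.

Let $|\xi-u|\leqslant\gamma/4$ and $|z|\leqslant1$. The term of $(u,k)$ exceeds the term of any other $(u',k')$ by

$$|u'-u|^2+2(u'-u)\cdot(u-\xi)+(k'-k)\cdot z,$$

which is nonnegative by (5). So the supremum is attained at $(u,k)$, and in particular $F(u,0)=y_u$. At every feasible point $z\in-D$, whence

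$$(u,1)\cdot F(\xi,z)\geqslant-|u|^2-k\cdot z\geqslant-|u|^2=(u,1)\cdot y_u.$$

By Lemma 2.1(ii), $y_u$ is super efficient.

Now let $T=(b,S)$, $|z|\leqslant1$ and $|S^\top z|\leqslant\gamma/2$. Taking $\xi=u+\frac12S^\top z$ gives

$$\psi_T(\xi,z)=y_u+\big((b+Su-k)\cdot z\big)c_0.$$

If $T$ is an $\eta$-multiplier, the coefficient of $c_0$ is at least $-\eta$, because a super efficient point is not dominated. The set of these $z$ is symmetric, and its polar is $\operatorname{conv}(B_m\cup2\gamma^{-1}SB_d)$. This proves (6). ∎

**Lemma 3.2.** *Suppose $d\geqslant2m$. There are $\rho\in[\varepsilon^{1/2},1)$ and a finite set $\Sigma_\varepsilon\subset B_d\times K_\varepsilon$ with $\gtrsim R(\varepsilon)$ elements such that*

(i) *distinct elements satisfy $|u-u'|\gtrsim\rho/\ell$ and $|k-k'|\lesssim\ell^2|u-u'|^2$;*

(ii) *whenever $b+3SB_d\subset D^*$, only $\lesssim\ell^3$ elements $(u,k)$ satisfy*

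$$b+Su-k\in\varepsilon(B_m+\rho^{-1}SB_d). \tag{7}$$

*If* (ii) *is required only for $\operatorname{rank}S\leqslant1$, the set can be chosen with $\gtrsim\varepsilon^{-md/(d+1)}$ elements.*

**Proof:** The function $\rho^dJ(\rho,\varepsilon)$ is at most $\varepsilon^m$ at $\rho=\varepsilon^{1/2}$, and exceeds $\varepsilon^m$ at $\rho=1$. Choose $\rho\in[\varepsilon^{1/2},1)$ with $\rho^dJ(\rho,\varepsilon)=\varepsilon^m$. Then $R(\varepsilon)\leqslant2\rho^{-d}$. Let $\mu$ be the probability measure on $K_\varepsilon$ with density $\omega_\rho/J(\rho,\varepsilon)$.

Firstly, we reduce (ii) to finitely many tests. Suppose that $b+3SB_d\subset D^*$ and that (7) holds at some $(u,k)\in B_d\times K_\varepsilon$. Then $k=b+Su'+k'$ with $|u'|\leqslant2$ and $|k'|\leqslant\varepsilon$. For $\xi\in B_d$ we have $k-k'\pm S\xi\in D^*$. Adding $k+k'\in D^*$ shows that $SB_d\subset2I_k$.

In particular, the pairs $(b,S)$ just described form a bounded set. Take an $\varepsilon^2$-net of this set for the norm $|b|+\|S\|$, with $\lesssim\varepsilon^{-2mp}$ elements. For each $(b,S)$ in the net, let

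$$\Omega=\{(u,k)\in B_d\times K_\varepsilon:\ b+Su-k\in3\varepsilon(B_m+\rho^{-1}SB_d),\ SB_d\subset3I_k\}.$$

For any pair as in (ii), all solutions of (7) in $B_d\times K_\varepsilon$ lie in one of these sets $\Omega$. On $\Omega$ we have $\omega_\rho(k)\leqslant3^m/\operatorname{vol}(B_m+\rho^{-1}SB_d)$. Therefore, for each $u$,

$$\mu\{k:(u,k)\in\Omega\}\lesssim\varepsilon^m/J(\rho,\varepsilon)=\rho^d. \tag{8}$$

Secondly, we construct the points. Let $h=\lceil\log_2(1/\rho)\rceil$, so that $1\leqslant h\lesssim\ell$. Consider the tree of words of length at most $h$ over the alphabet $\{0,1\}^d$. Put $\theta=\frac12(1-\frac1{2h})$, so that $\theta^j\geqslant2^{-j-1}$ for $j\leqslant h$. For a leaf $\alpha=\alpha_1\dots\alpha_h$, let

$$u_\alpha=d^{-1/2}\sum_{j=1}^h\theta^j\alpha_j\in B_d.$$

If two leaves first differ in place $j$, then

$$|u_\alpha-u_{\alpha'}|\geqslant d^{-1/2}\theta^j\Big(1-\frac\theta{1-\theta}\Big)\gtrsim2^{-j}/h. \tag{9}$$

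Take a half-open cube of fixed size containing $K_\varepsilon$. Its *cubes of level $j$* are obtained by dividing it into $4^{jm}$ equal cubes. Assign the whole cube to the root, and make the following choices level by level, independently given the earlier levels.

- A word $\nu$ of length $1\leqslant j<h$ receives a cube $Q_\nu$ of level $j$ inside its parent's cube, with probabilities proportional to $\mu$.
- A leaf $\alpha$ receives a point $k_\alpha$, distributed as $\mu$ conditioned on its parent's cube.

Leaves that first differ in place $j$ have $|k_\alpha-k_{\alpha'}|\lesssim4^{-j}$. Together with (9), this gives (i).

Call a cube of level $j<h$ *light* if its $\mu$-measure is less than $4^{-jm}/(4h)$. Call a leaf $\alpha$ *good* if $k_\alpha$ lies in no light cube. The light cubes have total measure at most $1/4$, and each $k_\alpha$ has law $\mu$. So with probability at least $1/2$, at least half of the $2^{dh}\geqslant\rho^{-d}$ leaves are good. Let $\Sigma_\varepsilon$ consist of the pairs $(u_\alpha,k_\alpha)$ with $\alpha$ good.

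Thirdly, we verify (ii). Fix $\Omega$. Let $\Xi_\nu$ be the number of good leaves $\alpha$ extending $\nu$ with $(u_\alpha,k_\alpha)\in\Omega$, and let $\Xi$ be this number for the root. Write $\mathbb E_j$ for expectation conditional on the choices up to level $j$.

Suppose $\nu$ has length $j<h$. If $Q_\nu$ is light, then $\Xi_\nu=0$. Otherwise (8) and $d\geqslant2m$ give

$$\mathbb E_j\Xi_\nu\lesssim2^{d(h-j)}\,h\,4^{jm}\rho^d\lesssim h.$$

For leaves, $\Xi_\nu\leqslant1$. Let $\beta\asymp h$ be a common upper bound for all these quantities.

Given the choices up to level $j-1$, the variable $\mathbb E_j\Xi$ is the sum, over the words of length $j$, of the independent variables $\mathbb E_j\Xi_\nu\in[0,\beta]$. By convexity of the exponential, for $\lambda>0$,

$$\mathbb E_{j-1}\exp(\lambda\,\mathbb E_j\Xi/\beta)\leqslant\exp\big((e^\lambda-1)\,\mathbb E_{j-1}\Xi/\beta\big).$$

Take $\lambda=1/(j+1)$, for which $e^\lambda-1\leqslant1/j$, and iterate. This yields

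$$\mathbb E\exp\frac{\Xi}{\beta(h+1)}\leqslant\exp(\mathbb E\,\Xi/\beta)\leqslant e.$$

By Markov's inequality and a union bound, with probability greater than $1/2$ we have $\Xi\lesssim\beta h\ell\lesssim\ell^3$ for every $\Omega$. Hence some outcome has all the required properties.

Finally, consider $\operatorname{rank}S\leqslant1$. Take $\rho=\varepsilon^{m/(d+1)}$, let $\mu$ be uniform on $K_\varepsilon$, and form the net from pairs with $\operatorname{rank}S\leqslant1$. Then $\operatorname{vol}(B_m+\rho^{-1}SB_d)\lesssim1/\rho$, so the measure in (8) is $\lesssim\varepsilon^m/\rho=\rho^d$. The rest of the proof is unchanged. ∎

**Theorem 3.1.** *Suppose $p>2m$. There is a convex problem such that, for all small $\varepsilon$,*

$$N(\varepsilon)\gtrsim R(\varepsilon)\,\ell^{-18m-3}.$$

*There is also a convex problem such that $N_1(\varepsilon)\gtrsim\varepsilon^{-md/(d+1)}\ell^{-18m-3}$ for all small $\varepsilon$.*

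**Proof:** For $n\geqslant n_0$, with $n_0$ large, apply Lemma 3.2 with $\varepsilon_n=2^{-n}$, obtaining $\rho_n$ and $\Sigma_{\varepsilon_n}$. Let $\bar u_n=(1/n,0,\dots,0)$, and let $\Sigma$ be the union of the blocks

$$\{(\bar u_n+n^{-3}\tilde u,\ n^{-9}\tilde k):(\tilde u,\tilde k)\in\Sigma_{\varepsilon_n}\}.$$

Within block $n$, distinct elements satisfy $|k-k'|\lesssim n^{-1}|u-u'|^2$ and $|u-u'|\gtrsim n^{-4}\rho_n$. Between block $n$ and a later block, $|u-u'|\geqslant1/(2n^2)$ and $|k-k'|\lesssim n^{-9}$. Thus (5) holds, and Lemma 3.1 applies to block $n$ with $\gamma=n^{-5}\rho_n$.

Given $\varepsilon$, take the largest $n$ with $\varepsilon\leqslant n^{-9}2^{-n}$. Then $n\asymp\ell$ and $\varepsilon\gtrsim n^{-9}\varepsilon_n$. For a positive operator $(b,S)$, put

$$\tilde b=n^9(b+S\bar u_n),\qquad\tilde S=n^6S.$$

By (1), $\tilde b+3\tilde SB_d\subset D^*$. If $(b,S)$ is an $\varepsilon$-multiplier for a value $y_u$ from block $n$, then (6) gives

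$$\tilde b+\tilde S\tilde u-\tilde k\in\varepsilon_n(B_m+\rho_n^{-1}\tilde SB_d).$$

So one operator serves $\lesssim n^3$ values from this block, and $N(\varepsilon)\gtrsim R(\varepsilon_n)/n^3$. By (3), $R(\varepsilon)\lesssim n^{18m}R(\varepsilon_n)$, which proves the first assertion. The second follows in the same way from the last part of Lemma 3.2, since $\operatorname{rank}S\leqslant\operatorname{rank}T$. ∎

**Theorem 3.2.** *Suppose $p>m$. Every regular problem satisfies $N(\varepsilon)\lesssim R(\varepsilon)\,\ell$.*

**Proof:** The function

$$H(u,k)=\inf\{t+u\cdot v+k\cdot z:(v,t,z)\in M\}$$

is concave and Lipschitz on $\mathbb R^d\times\mathbb R^m$. For each $y_0=(v_0,t_0)\in SE(F(A),C)$, Lemma 2.1(i) gives $(u,k)\in\Delta\times D^*$ with $H(u,k)=t_0+u\cdot v_0$. Evaluating at the Slater point shows that these $k$ are bounded uniformly in $y_0$.

Multiplying $G$ by a positive constant does not change $N$. We may therefore assume that these $k$ lie in $K'=D^*\cap\kappa B_m$, where $\kappa>0$ is a small constant depending only on $D$. Put

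$$g(v)=\max_{\Delta\times K'}\big(H(u,k)-u\cdot v\big),\qquad\delta_v(u,k)=g(v)+u\cdot v-H(u,k),$$

and let $(u_v,k_v)$ be a maximiser. Then $g$ is Lipschitz and $g(v_0)\geqslant t_0$.

Let $V$ be an $\varepsilon$-net, of size $\lesssim\varepsilon^{-d}$, of a ball containing all the points $v_0$. For $v\in V$ let

$$W_v=\{(u,k)\in\Delta\times K':\delta_v(u,k)\leqslant\varepsilon\},$$

and let $U_v$ be the projection of this compact convex set to $\Delta$. It contains $(1-\theta)u_v+\theta\Delta$ for some $\theta\asymp\varepsilon$, and hence a ball of radius $\gtrsim\varepsilon$.

Say that $T=(b,S)$ *catches* $v$ if

$$|b+Su-k|\leqslant(2|k_0|+1)\varepsilon\quad\text{for some }(u,k)\in W_v.$$

Suppose this holds, $T$ is positive, $\|T\|\lesssim1$ and $|v-v_0|\leqslant\varepsilon$. Then $u'=(1-\varepsilon)u\in\operatorname{int}\Delta$ satisfies $\delta_{v_0}(u',b+Su')\leqslant\kappa_1\varepsilon$ for a constant $\kappa_1\geqslant1$. By (1),

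$$\inf\,(u',1)\cdot\psi_T(X)=H(u',b+Su')\geqslant(u',1)\cdot(y_0-\kappa_1\varepsilon c_0).$$

By Lemma 2.1(ii), $T$ is a $\kappa_1\varepsilon$-multiplier for $y_0$. In view of (3), it suffices to catch all of $V$ with $\lesssim R(\varepsilon)\ell$ uniformly bounded positive operators.

Fix $\rho$ attaining $R(\varepsilon)$. Put $w=\varepsilon/\rho$ and $J=J(\rho,\varepsilon)$.

Firstly, suppose $\operatorname{vol}U_v\leqslant w^d$. We claim that

$$v'-v\in\varepsilon\operatorname{int}(U_v-U_v)^\circ\ \Longrightarrow\ (u_{v'},k_{v'})\in W_v. \tag{10}$$

The convex function $\delta_v(u,k)+u\cdot(v'-v)$ attains its minimum over $\Delta\times K'$ at $(u_{v'},k_{v'})$. On the segment joining this point to $(u_v,k_v)$ it is therefore at most $u_v\cdot(v'-v)$. If (10) failed, the segment would contain a point $(u,k)$ with $\delta_v(u,k)=\varepsilon$. Then $\varepsilon\leqslant(u_v-u)\cdot(v'-v)<\varepsilon$, which is impossible.

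The set $\varepsilon(U_v-U_v)^\circ$ has diameter $\lesssim1$ and volume $\gtrsim\varepsilon^d/w^d=\rho^d$. So if $v'$ is uniform in a sufficiently large fixed ball, the positive operator $(k_{v'},0)$ catches $v$ on an event of probability $\gtrsim\rho^d$.

Secondly, suppose $\operatorname{vol}U_v>w^d$. Choose $b\in K_\varepsilon$ with density $\omega_\rho/J$, and then choose $S$ uniformly in

$$\mathcal S_b=\{S:S\Delta\subset I_b\}.$$

The operator $(b,S)$ is positive and uniformly bounded, and its law does not depend on $v$. We show that

$$\mathbb P\big((b,S)\text{ catches }v\big)\gtrsim\varepsilon^m/J. \tag{11}$$

Take a simplex in $U_v$ of volume $\gtrsim w^d$ and lift its vertices to $W_v$. This gives an affine map $a$ whose graph over the simplex lies in $W_v$. Let $\Lambda$ be its linear part. The simplex contains an ellipsoid $u^*+E$, where $E=-E$ and $\operatorname{vol}E\gtrsim w^d$. Put $k^*=a(u^*)+2\varepsilon k_0$ and $I=I_{k^*}$. Then

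$$\Lambda E\subset I,\qquad2\varepsilon B_m\subset I.$$

Let $b\in k^*+\frac12I$. Then $b-\frac12k^*$ and $\frac32k^*-b$ lie in $D^*$. It follows that $b\in K_\varepsilon$, since $\kappa$ and $\varepsilon$ are small, and that $\frac12I\subset I_b\subset\frac32I$. Hence on $(k^*+\frac12I)\times\frac14\mathcal S_{k^*}$ the joint density of $(b,S)$ is

$$\gtrsim\frac{\omega_\rho(k^*)}{J\operatorname{vol}\mathcal S_{k^*}}. \tag{12}$$

For $S\in\frac14\mathcal S_{k^*}$ put

$$\Gamma_S=\{k^*+\Lambda\xi-S(u^*+\xi):\xi\in\tfrac18E\}+\tfrac14\varepsilon B_m\ \subset\ k^*+\tfrac12I.$$

If $b\in\Gamma_S$, then $(b,S)$ catches $v$. It remains to estimate the mean volume of $\Gamma_S$.

Let $\sigma_1\geqslant\dots\geqslant\sigma_m$ be the semi-axes of the John ellipsoid of $I$, with unit directions $f_i$. Let $q\leqslant m\leqslant d$ be the number of $\sigma_i$ exceeding $\rho$. Let $P$ be the orthogonal projection onto the span of $f_1,\dots,f_q$, and let $\Pi$ be the span of the $q$ longest axes of $E$. The $q$-dimensional volume of $E\cap\Pi$ is $\gtrsim w^q$. By Fubini's theorem,

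$$\operatorname{vol}\Gamma_S\gtrsim\varepsilon^{m-q}w^q\,\big|\det P(\Lambda-S)|_\Pi\big|,$$

where the determinant is $1$ if $q=0$.

Write $Su=\sum_i\sigma_i(\zeta_i\cdot u)f_i$. Every $S\in\mathcal S_{k^*}$ has all $|\zeta_i|\leqslant\sqrt m$. Conversely, for a small constant $\kappa_2>0$, the set $\mathcal S'$ on which all $|\zeta_i|\leqslant\kappa_2$ lies in $\frac14\mathcal S_{k^*}$. Thus $\operatorname{vol}\mathcal S'\gtrsim\operatorname{vol}\mathcal S_{k^*}$.

For $S$ uniform in $\mathcal S'$, the $\zeta_i$ are independent and uniform in a ball. The absolute determinant is the product of the distances of each row from the span of the preceding rows. Given those rows, choose a unit vector $\xi\in\Pi$ orthogonal to them. By symmetry of $\zeta_i$, the conditional mean of the $i$th distance is at least

$$\mathbb E\,|f_i\cdot\Lambda\xi-\sigma_i\zeta_i\cdot\xi|\geqslant\sigma_i\,\mathbb E\,|\zeta_i\cdot\xi|\gtrsim\sigma_i.$$

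Consequently the mean of $\operatorname{vol}\Gamma_S$ over $\mathcal S'$ is

$$\gtrsim\varepsilon^m\prod_{i\leqslant q}(\sigma_i/\rho)\asymp\varepsilon^m/\omega_\rho(k^*).$$

Together with (12), this proves (11).

Finally, draw independently $\lceil\kappa_3\ell\rho^{-d}\rceil$ operators of the first kind and $\lceil\kappa_3\ell J\varepsilon^{-m}\rceil$ of the second. If the constant $\kappa_3$ is large, a union bound over $V$ shows that some outcome catches every $v\in V$. ∎

**Corollary 3.1.** *If $p>2m$, the worst-case order of $N(\varepsilon)$ over regular problems is $R(\varepsilon)$, up to powers of $\log(1/\varepsilon)$. It is attained by a convex problem, and it depends on $C$ only through $p$.*

## 4. Dependence on the constraint cone

**Definition 4.1.** The cone $D$ has *index* $r$ if there is a constant $a$ such that

$$\rho^r\lesssim J(\rho,\varepsilon)\lesssim\rho^r\ell^a\quad\text{whenever }\varepsilon^{1/2}\leqslant\rho\leqslant1.$$

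Put $r_m=\min\{3,\,m/2+1\}$. The next estimate does not assume that $D$ has an index.

**Theorem 4.1.** *If $m\geqslant2$, then $J(\rho,\varepsilon)\lesssim\rho^{r_m}\ell^2$ for $0<\rho\leqslant1$.*

**Proof:** The set $K_\varepsilon$ is covered by $\lesssim\ell^2$ sets

$$E=\{k\in D^*:\ s\leqslant|k|<2s,\ \eta\leqslant\operatorname{dist}(k,\partial D^*)<2\eta\},$$

where $s$ and $\eta$ are powers of two with $\varepsilon\lesssim\eta\lesssim s\lesssim1$. It suffices to prove that $\int_E\omega_\rho\lesssim\rho^{r_m}$.

In either $D$ or $D^*$, the points of norm at most $t$ within distance $\tau$ of the boundary have volume $\lesssim\tau t^{m-1}$. Indeed, every line parallel to a fixed interior vector meets them in length $\lesssim\tau$. In particular

$$\operatorname{vol}E\lesssim\eta s^{m-1}. \tag{13}$$

For $k\in\operatorname{int}D^*$, let $\chi(k)=\int_De^{-k\cdot z}\,dz$ and $D_k=\{z\in D:k\cdot z\leqslant1\}$. Since $I_k^\circ=\operatorname{conv}(D_k\cup-D_k)\subset D_k-D_k$, we have

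$$\chi(k)\gtrsim\operatorname{vol}D_k\gtrsim1/\operatorname{vol}I_k.$$

The probability density $e^{-k\cdot z}/\chi(k)$ on $D$ has mean $\bar z(k)=-\nabla\log\chi(k)$ and positive definite covariance $\nabla^2\log\chi(k)$. By Chebyshev's inequality, an ellipsoid of volume $\lesssim(\det\nabla^2\log\chi(k))^{1/2}$ carries at least half of its mass. The density is at most $1/\chi(k)$, so

$$\det\nabla^2\log\chi(k)\gtrsim\chi(k)^2\gtrsim(\operatorname{vol}I_k)^{-2}.$$

The map $\bar z$ takes values in $D$, and it is injective because $\log\chi$ is strictly convex. Homogeneity of $\chi$ gives $k\cdot\bar z(k)=m$. For $k\in E$ it follows that

$$|\bar z(k)|\leqslant m/\eta,\qquad\operatorname{dist}(\bar z(k),\partial D)\leqslant m/s.$$

A change of variables now yields

$$\int_E(\operatorname{vol}I_k)^{-2}\,dk\lesssim\operatorname{vol}\bar z(E)\lesssim s^{-1}\eta^{1-m}. \tag{14}$$

Let $\pi(k)=\sigma_2\cdots\sigma_{m-1}$, in the notation of (4). On $E$ we have $\operatorname{vol}I_k\asymp s\eta\,\pi(k)$, so (14) gives $\int_E\pi^{-2}\lesssim s\eta^{3-m}$. By (13) and Hölder's inequality, for $0<\theta<1$,

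$$\int_E\pi^{-2\theta}\lesssim\eta s^{m-1}(s\eta)^{-\theta(m-2)}. \tag{15}$$

We combine this with (4), using $\min\{1,t\}\leqslant t^\lambda$ for $0\leqslant\lambda\leqslant1$.

If $m\geqslant4$, take $\theta=1/(m-2)$. Then $\omega_\rho\lesssim\rho^3s^{-1}\pi^{-2\theta}$, and (15) gives $\int_E\omega_\rho\lesssim\rho^3s^{m-3}$.

If $m=3$, then $\omega_\rho\lesssim(\rho/s)(\rho/\pi)(\rho/\eta)^{1/2}$, and (15) with $\theta=1/2$ gives $\int_E\omega_\rho\lesssim\rho^{5/2}s^{1/2}$.

If $m=2$, then $\omega_\rho\lesssim\rho^2/(s\eta)$, and (13) gives $\int_E\omega_\rho\lesssim\rho^2$. ∎

**Theorem 4.2.**

(i) *The half-line has index $1$, and indices add under products. In particular $\mathbb R^m_+$ has index $m$.*

(ii) *For $m\geqslant2$, the second-order cone $\{(t,\xi)\in\mathbb R\times\mathbb R^{m-1}:|\xi|\leqslant t\}$ has index $r_m$.*

(iii) *The cone of positive semidefinite real symmetric $n\times n$ matrices has index*

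$$\frac{n(n+1)}2-\frac12\Big\lfloor\frac{n^2-n+1}3\Big\rfloor.$$

**Proof:** (i) For the half-line, $J\asymp\int_\varepsilon^{1+\varepsilon}\min\{1,\rho/k\}\,dk$. For a product, $I_{(k,k')}=I_k\times I_{k'}$, so $\omega_\rho$ and $J$ are multiplicative up to bounded factors.

(ii) The cone is self-dual, and Theorem 4.1 gives the upper estimate. For each $k\in\operatorname{int}D^*$ there are orthonormal coordinates in which

$$D^*=\{(t_1,t_2,\xi):t_1,t_2\geqslant0,\ |\xi|^2\leqslant2t_1t_2\}$$

and $k=(k_1,k_2,0)$ with $k_2=\operatorname{dist}(k,\partial D^*)$. In these coordinates

$$I_k\subset[-k_1,k_1]\times[-k_2,k_2]\times\sqrt{8k_1k_2}\,B_{m-2}.$$

Let $\varepsilon\leqslant\rho^2\leqslant\eta\leqslant\rho$. There is a subset of $K_\varepsilon$ of volume $\gtrsim\eta$ on which $k_2\lesssim\eta$. On it $\operatorname{vol}(I_k+\rho B_m)\lesssim\rho\,\eta^{(m-2)/2}$. Hence $J\gtrsim\rho^{m-1}\eta^{2-m/2}$. The choices $\eta=\rho^2$ and $\eta=\rho$ give $J\gtrsim\rho^3$ and $J\gtrsim\rho^{m/2+1}$.

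(iii) We may assume $\rho\leqslant1/2$. Use the trace inner product, for which the cone is self-dual, and let $k_0$ be the identity. Then $I_k=k^{1/2}I_{k_0}k^{1/2}$. If $k$ has eigenvalues $\lambda_1\geqslant\dots\geqslant\lambda_n$, it follows that

$$\omega_\rho(k)\asymp\prod_{i\leqslant j}\min\{1,\rho(\lambda_i\lambda_j)^{-1/2}\}.$$

By Weyl's integration formula, Lebesgue measure induces a constant multiple of $\prod_{i<j}(\lambda_i-\lambda_j)\,d\lambda$ on the eigenvalues. On $K_\varepsilon$ write $\lambda_i=2\rho^{a_i}$ with $a_i\geqslant0$, and put

$$\Phi(a)=\sum_{i\leqslant j}\Big(\min\{a_i,a_j\}+\max\Big\{0,\,1-\frac{a_i+a_j}2\Big\}\Big),\qquad r=\inf_{a\geqslant0}\Phi(a).$$

With respect to $\prod_id\lambda_i/\lambda_i$, the integrand of $J$ is $\lesssim\rho^{\Phi(a)}$. Since $\varepsilon\leqslant\lambda_i\leqslant2$, we obtain $J\lesssim\rho^r\ell^n$.

Replacing each $a_i$ by $\min\{a_i,2\}$ does not increase $\Phi$. On $[0,2]^n$, the function $\Phi$ is affine on the cells cut out by the hyperplanes $a_i=a_j$ $(i<j)$ and $a_i+a_j=2$ $(i\leqslant j)$. The vertices of these cells lie in $\{0,1,2\}^n$. Indeed, if another value $t$ occurs, the coordinates equal to $t$ and those equal to $2-t$ can be shifted by opposite small amounts while all active equations are preserved.

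So $\Phi$ has a minimiser with $a_1\leqslant\dots\leqslant a_n$ and entries in $\{0,1,2\}$. Integrate over the region

$$4^{-i}\rho^{a_i}\leqslant\lambda_i-\varepsilon\leqslant2\cdot4^{-i}\rho^{a_i}\qquad(1\leqslant i\leqslant n).$$

Since $\varepsilon\leqslant\rho^2$, we have there $\lambda_i\asymp\rho^{a_i}$, and also $\lambda_i-\lambda_j\asymp\rho^{a_i}$ for $i<j$. Thus $J\gtrsim\rho^r$.

It remains to compute $r$. If $0,1,2$ occur $n_0,n_1,n_2$ times in $a$, then

$$2\Phi(a)=n_0(n_0+1)+n_1(n_1+1)+2n_2(n_2+1)+n_0n_1+2n_1n_2.$$

Therefore

$$\begin{aligned}n(n+1)-2\Phi(a)&=n_0(n-n_0)+n_2(n_0-1-n_2)\\&\leqslant n_0(n-n_0)+\tfrac14(n_0-1)^2\leqslant\tfrac13(n^2-n+1).\end{aligned}$$

The left side is an integer. For $n=3q$, $3q+1$ and $3q+2$ it equals $\lfloor(n^2-n+1)/3\rfloor$ at $(n_0,n_1,n_2)=(2q,0,q)$, $(2q+1,0,q)$ and $(2q+1,1,q)$ respectively. ∎

**Corollary 4.1.** *Suppose $p>2m$.*

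(i) *If $D$ has index $r$, the worst-case order of $N(\varepsilon)$ over regular problems is*

$$\varepsilon^{-m(p-1)/(p-1+r)},$$

*up to powers of $\log(1/\varepsilon)$.*

(ii) *If $m\geqslant2$, then for every $D$ and every regular problem,*

$$N(\varepsilon)\lesssim\varepsilon^{-m(p-1)/(p-1+r_m)}\ell^3.$$

*For the second-order cone this exponent cannot be lowered.*

(iii) *If $m\geqslant2$, then for every $D$ there is a convex problem for which $N_1(\varepsilon)/N(\varepsilon)$ grows at least like a positive power of $1/\varepsilon$.*

**Proof:** Put $\rho_0=\varepsilon^{m/(d+r)}\geqslant\varepsilon^{1/2}$. The choice $\rho=\rho_0$ gives $R(\varepsilon)\lesssim\rho_0^{-d}\ell^a$. Conversely, if $\rho\leqslant\rho_0$ then $\rho^{-d}\geqslant\rho_0^{-d}$, and if $\rho\geqslant\rho_0$ then

$$\varepsilon^{-m}J(\rho,\varepsilon)\gtrsim\varepsilon^{-m}\rho_0^r=\rho_0^{-d}.$$

So (i) follows from Corollary 3.1. The same choice with $r=r_m$, together with Theorems 3.2 and 4.1, gives the estimate in (ii). Its sharpness follows from (i) and Theorem 4.2(ii). Since $r_m\geqslant2$, assertion (iii) follows from (ii) and the second part of Theorem 3.1. ∎

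**Remark 4.1.** Take $m=6$ and $p=13$, for which Dudley's exponent is $6$. Operators of rank one, such as those constructed in [3], need an exponent of at least $72/13$. With all positive operators allowed, the exact exponent is $24/5$ for a second-order constraint, $72/17$ for a $3\times3$ semidefinite constraint, and $4$ for six scalar inequalities.

**Remark 4.2.** The lower bounds are proved only for $p>2m$, and the exact powers of the logarithm are not determined.
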